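# The price of linearly coded cross traffic in unit-capacity directed acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a directed acyclic network with unit capacity edges serves a set of sessions by linear network coding. We ask what rate one more session can obtain if the code may change but no existing rate may drop. Let $S$ be the total rate of the existing sources, $D$ the total rate demanded by their terminals ($D=S$ for multiple unicast), and $k$ the connectivity of the new session. If the existing sessions have a scalar linear solution, a new unicast session achieves rate $k-SD$ with a scalar linear code over an extension field. There are networks in which no code, linear or not, does better. If they have a vector linear solution of any length, a new unicast or multicast session achieves every rate below $k-3SD-S-D$. The loss is therefore bounded independently of $k$ and of the network. As an application, we show that connectivity level $[1~2~4]$ is feasible, which completes the classification of connectivity levels for three unit-rate unicast sessions.

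## I. Introduction

A session that has a network to itself can communicate at its min-cut rate, even if it has several terminals [1], and linear codes suffice for this [2]. Much less is known when the network is shared. Two unicast sessions are already as hard as the general multiple unicast problem [3]. It is therefore useful to have guarantees that can be read off from max-flow values.

Huang and Ramamoorthy [4] studied such guarantees through the *connectivity level* $[k_1~\dots~k_n]$, where $k_i$ is the max-flow of the $i$-th session. Their main tool is a lemma on two sessions: next to one unit-rate unicast session, a session of connectivity $k$ achieves rate $k-1$. The journal version [5] classifies all levels for three unit-rate sessions except $[1~2~4]$, which to our knowledge has remained open. Erez and Feder [6] showed that next to one unicast session of rate $S$, rate $k-2S$ is achievable. Xu et al. [7] enlarged this two-session region using random coding inside the network and precoding at the sources. Das et al. [8] used random coding with interference alignment for three sessions.

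In this work we seek a form of the lemma of [4] that holds for an arbitrary linearly solvable collection of existing sessions. Random coding is not available here. The existing sessions may rely on cancellations inside the network, and every path of the new session opens routes along which they interfere with each other. We show that the resulting loss is nevertheless bounded, and that in the worst case it is quadratic in the existing rate.

### A. Main Contributions

All results concern directed acyclic networks with unit capacity edges.

- For existing sessions with a scalar linear solution, we show that the worst-case loss of a new unicast session is exactly $SD$ (Theorems IV.1 and IV.3). The lemma of [4] is the case $S=D=1$.
- For existing sessions with a vector linear solution, we show that a new unicast or multicast session loses at most $3SD+S+D+\epsilon$, for any $\epsilon>0$ (Theorem IV.7).
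- Given a scalar linear solution, we construct in polynomial time a vector code over the same field in which the loss of a new unicast session is at most $SD+S+D$ plus a term that vanishes with the vector length (Theorem IV.8).
- We show that level $[1~2~4]$ always has a scalar linear solution (Theorem V.2).

Section II sets up the model. Section III treats routing. Section IV gives the counter-examples and then the coding theorems. Section V deals with three unicast sessions, and Section VI lists open questions.

## II. Preliminaries

The network is a directed acyclic graph $G$ whose edges carry one field symbol per unit time. The existing sessions form the *background*. It consists of independent sources, each demanded by at least one terminal. We write $S$ for the sum of the source rates, and $D$ for the same sum with each source counted once for every terminal that demands it. The new session has source $s$, and its *connectivity* is at least $k$ if there are $k$ edge-disjoint paths from $s$ to each of its terminals.

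We work in the line graph $\Gamma$. Its vertices are the edges of $G$, with an arc $(u,v)$ whenever $head(u)=tail(v)$. We add an input vertex $\sigma_i$ for each background source, with arcs to the edges leaving that source. Likewise we add an output vertex $\tau_j$ for each demand.

A linear code $x$ of vector length $T$ assigns a matrix $x_{uv}$ to each arc, and vertex $v$ carries $f_v=\sum_u x_{uv}f_u$. Each edge of $G$ carries $T$ symbols. The inputs together carry a vector $a$ of $ST$ symbols, and the outputs carry $DT$ symbols. For scalar codes ($T=1$) we split the sources into unit-rate ones, so that there are $S$ inputs and $D$ outputs.

For a terminal $t$ of the new session, fix $k$ vertex-disjoint paths $R_1,\dots,R_k$ in $\Gamma$. The path $R_l$ runs from an edge $p_l$ leaving $s$ to an edge $q_l$ entering $t$. If $s$ adds $z_l$ to the content of $p_l$, then

$$\text{background outputs}=Ma+Bz,\qquad (f_{q_1},\dots,f_{q_k})=Aa+Cz .$$

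The transfer matrices $M,B,A,C$ are polynomial in $x$ [2]. The demands specify a $0/1$ matrix $M_0$ of full column rank.

**Definition II.1.** *Solution.* The code $x$ is a solution of the background if $M(x)=M_0$.

We write $\operatorname{null}$ for the dimension of the kernel, and put

$$N(x)=\begin{pmatrix}M-M_0&B\\ A&C\end{pmatrix}.$$

The next lemma is the usual interference nulling step (cf. [6], [7]).

**Lemma II.2.** Let $x$ be a solution. The new session can do the following without disturbing the background.

(a) If $T=1$ and it has one terminal, it can send $k-\operatorname{null}N-\operatorname{rank}B$ symbols.

(b) If $\operatorname{rank}C\ge r$ for each of its terminals, it can multicast $r-(S+D)T$ symbols. A field extension is needed only if there are several terminals.

*Proof.* (a) The projection of $\ker N$ to the $z$ coordinates is a subspace of $\ker B$. Let $s$ send vectors from a complement of it in $\ker B$. For such $z$, the equation $Aa+Cz=0$ forces $z=0$, so $t$ can decode.

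(b) Let $s$ inject on all its outgoing edges, restricted to the inputs that are invisible at the background outputs. This imposes at most $DT$ conditions. Each terminal works modulo the image of $A$, which has dimension at most $ST$. The resulting maps have rank at least $r-(S+D)T$, and a generic subspace of that dimension is mapped injectively by all of them. ∎

Except in Theorem IV.8, we compute over the algebraic closure of the given finite field. Every code then lies in a finite extension. A *generic* point of an irreducible variety is one outside a suitable proper closed subset. We use three standard facts [9].

- Every irreducible component of the zero set of $c$ polynomials has codimension at most $c$.
- For a dominant map $Z\to Y$ of irreducible varieties, every component of every fibre has dimension at least $\dim Z-\dim Y$, with equality for generic fibres.
- The dimension of a zero set at a point is at most the nullity of the Jacobian there.

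## III. Adding a session under routing

Routing gives no guarantee of the kind we seek.

**Lemma III.1.** For every $k$, one unit-rate unicast session can leave a new session of connectivity $k$ with rate zero under vector routing.

*Proof.* Let the background have a single path, which traverses edges $e_1,\dots,e_k$ joined by connecting edges. Add the edges $(s,tail(e_l))$ and $(head(e_l),t)$ for each $l$. The background fills every $e_l$, and these edges separate $s$ from $t$. ∎

## IV. Network coding for an additional session

### A. Infeasible Instances

The results of this subsection hold for arbitrary codes of block length $n$ whose error probability vanishes. Entropy is measured in units of the edge capacity.

**Theorem IV.1.** For all integers $1\le S\le D$ and $k\ge SD$, there is a background with these parameters and a scalar routing solution, next to which a unicast session of connectivity $k$ cannot exceed rate $k-SD$.

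*Proof.* Take unit-rate messages $a_1,\dots,a_S$ at sources $s_1,\dots,s_S$. Terminal $t_j$, $1\le j\le D$, demands $a_{d(j)}$, where $d$ is onto.

From $s_i$ a *trunk* passes through edges $u_{ij}$, one for each $j$ with $d(j)\ne i$. It then splits into one *branch* for each $j$ with $d(j)=i$. Branch $j$ passes through an edge $m_j$, then through edges $v_{hj}$ for all $h\ne i$, and ends at $t_j$. The new session has the $SD$ paths

$$s\to u_{ij}\to v_{ij}\to t\quad (d(j)\ne i),\qquad s\to m_j\to t,$$

together with $k-SD$ direct edges. Each step of these routes uses its own connecting edge. The graph is acyclic, since trunks precede branches. Forwarding along trunks and branches solves the background.

Let $W$ be the new message. Fix $j$, put $i=d(j)$, and let $U_h$ be the content of $u_{hj}$ for $h\ne i$. It is a function of $(a_h,W)$. Every path from $s_h$ to a terminal demanding $a_h$ uses $u_{hj}$, so Fano's inequality gives

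$$H\big(U_h\mid W,(a_g)_{g\ne h}\big)\ge n-o(n).\tag{1}$$

Let $Y$ be the content of $m_j$ or of some $v_{hj}$. Let $J$ be the set of $h$ for which $v_{hj}$ is strictly downstream of that edge. From (1), the chain rule and $H(U_J)\le |J|n$, we get

$$I\big(U_J;\,W,(a_g)_{g\notin J}\big)=o(n).$$

The pair $(a_i,Y)$ is a function of $W$ and $(a_g)_{g\notin J}$, and $t_j$ decodes $a_i$ from $(Y,U_J)$. Hence

$$I(a_i;Y)\ge I(a_i;Y,U_J)-I(a_i,Y;U_J)\ge n-o(n),$$

so $H(Y\mid a_i)=o(n)$. Given the background messages, everything that $t$ receives therefore has entropy at most $(k-SD)n+o(n)$. By Fano's inequality the same bound holds for $H(W)$. ∎

The restriction to one new session is also necessary.

**Lemma IV.2.** For every $k$, one unit-rate unicast session can reduce the sum rate of two other unicast sessions from $2k$ to at most $k$.

*Proof.* Let the background path traverse $e_1,e_1',\dots,e_k,e_k'$ in this order. As in Lemma III.1, attach one new session to the edges $e_l$ and the other to the edges $e_l'$. Without the background, both achieve rate $k$.

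Let $W,W'$ be their messages, and $Y_l,Y_l'$ the contents of $e_l,e_l'$. Decoding the background requires $H(Y_l'\mid W')\ge n-o(n)$. Since $Y_l'$ is a function of $(Y_l,W')$, we get $H(Y_l\mid Y_l',W')=o(n)$. Up to $o(n)$, the contents $Y_1',\dots,Y_k'$ thus determine $W'$, then all $Y_l$, and then $W$. ∎

### B. Feasible Instances

#### 1) Scalar backgrounds

The solutions of the background are defined by only $SD$ equations. We show that each symbol lost by the new session accounts for one unit of their codimension.

**Theorem IV.3.** If the background has a scalar linear solution, then a scalar linear code over an extension field supports the background together with a new unicast session of connectivity $k\ge SD$ at rate $k-SD$.

*Proof.* Let $Z$ be any irreducible component of $\{x:M(x)=M_0\}$. Its codimension is at most $SD$. Let $A_v(x)$ be the coding vector of vertex $v$ with respect to $a$, and call $v$ *idle* if $A_v$ vanishes on $Z$.

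*Step 1: removing idle prefixes.* Delete from $\Gamma$ the longest initial segment of each $R_l$ that consists of idle vertices, and call the result $\Gamma'$. We use each deleted segment only to forward $z_l$ to the first remaining vertex of $R_l$, which we now call $p_l$. A path that is idle throughout delivers one symbol by itself, so we may discard it and decrease $k$.

Restricting a code in $Z$ to $\Gamma'$ changes no remaining $A_v$. Let $Z'$ be the closure of the set of these restrictions. It is irreducible and consists of solutions. Its codimension is at most $SD$, because a coordinate projection does not increase codimension. At a generic point of $Z'$, every $A_{p_l}$ is nonzero. From now on all matrices refer to $\Gamma'$.

Write $x=(y,w)$, where $y$ lists the coefficients of the arcs entering $p_1,\dots,p_k$. Let $Y$ be the closure of the projection of $Z'$ to the $w$ coordinates, and let $c$ be its codimension. Fix a generic $x\in Z'$, and put $\rho=\operatorname{null}N(x)$ and $b=\operatorname{rank}B(x)$. We claim that

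$$\rho\le c\qquad\text{and}\qquad c+b\le SD.\tag{2}$$

The theorem then follows from Lemma II.2(a).

*Step 2: $\rho\le c$.* For any code, $\ker N$ is isomorphic to the space of vectors $(f_v)$ satisfying

$$f_v=\sum_u x_{uv}f_u\quad(v\notin\{\sigma_i\}\cup\{p_l\}),\qquad f_\tau=M_0f_\sigma,\qquad f_{q_l}=0\quad(1\le l\le k).$$

Indeed, $a=f_\sigma$, and $z_l$ is determined by $f$. This system does not involve $y$, so $\operatorname{null}N$ depends on $w$ alone. Each coordinate of $w$ occurs in one equation, so changing it changes the nullity by at most one.

Suppose that $w$ is $1$ on the arcs of the paths $R_l$ and $0$ elsewhere. Then $f_\tau=0$, so $f_\sigma=0$, and $f$ vanishes on the paths and everywhere else. The nullity is therefore zero on a dense open set of $w$.

Choose $\dim Y$ coordinates onto which $Y$ projects dominantly. A generic point of $Y$ agrees in these coordinates with some point of nullity zero. The two points differ in at most $c$ coordinates, so $\rho\le c$.

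*Step 3: $c+b\le SD$.* Since $A_{p_l}\ne0$, some arc $(u_l,p_l)$ has $A_{u_l}\ne0$. If $B_l$ is the $l$-th column of $B$, then

$$\partial M/\partial x_{u_lp_l}=B_lA_{u_l}.$$

For $b$ linearly independent columns $B_l$, these rank-one matrices are linearly independent. So $\partial M/\partial y$ has rank at least $b$. At $x$, the fibre of $Z'\to Y$ therefore has codimension at least $b$ in the $y$ coordinates. It follows that $c+b\le\operatorname{codim}Z'\le SD$. ∎

**Corollary IV.4.** In an instance with $n\ge2$ unit-rate unicast sessions, a session of connectivity greater than $(n-1)^2$ can be deleted without affecting scalar linear solvability. This fails for connectivity $(n-1)^2$.

*Proof.* Apply Theorems IV.3 and IV.1 with $S=D=n-1$. ∎

#### 2) Vector backgrounds

Applying Theorem IV.3 to $T$ parallel copies of each edge gives a loss of $SDT$ per unit time, which grows with $T$. Instead, we improve a solution repeatedly by coupling three uses of it.

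Fix a terminal and its paths $R_l$. Let $e_1,\dots,e_m$ be the arcs of these paths, numbered in a topological order of their tails.

**Lemma IV.5.** We have $\operatorname{null}C=\operatorname{null}K$ for a block matrix

$$K=\operatorname{diag}(x_{e_1},\dots,x_{e_m})-\Omega,$$

where $\Omega$ depends only on the arcs other than $e_1,\dots,e_m$.

*Proof.* Put $a=0$. Inputs $z$ correspond bijectively to the contents $(f_v)$ of the path vertices that satisfy, for each $e_j=(u,v)$,

$$x_{e_j}f_u+\sum_{u'}g_{u'v}f_{u'}-f_v=0.$$

Here $u'$ runs over the path vertices. The matrix $g_{u'v}$ is the transfer along routes with no path arc and no interior path vertex. The condition $Cz=0$ sets each $f_{q_l}$ to zero. The remaining unknowns are the contents of the tails of $e_1,\dots,e_m$, and $K$ is the matrix of this system. ∎

A *pivot system* for $x$ consists of matrices $U_j$ of size $r_j\times T$ and $V_j$ of size $T\times r_j$, such that $(U_iK_{ih}V_h)_{i,h\le j}$ is invertible for every $j\le m$. We allow $r_j=0$. Its *profile* is $(r_1/T,\dots,r_m/T)$. With $\delta_j=T-r_j$, we have $\operatorname{null}C\le\sum_j\delta_j$.

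An *extension* of a solution $x$ is a solution of length $3T$ in which every arc matrix is block lower triangular, with all three diagonal blocks equal to its matrix in $x$. The transfer matrices then have the same form. An extension therefore never decreases the rank of a transfer matrix divided by the vector length.

**Lemma IV.6.** Suppose that a solution has a pivot system with $\sum_j\delta_j\ge(3SD+\epsilon)T$, where $\epsilon>0$. Then some extension has a pivot system whose profile, for some $j$, is unchanged in the coordinates before $j$ and larger in coordinate $j$ by at least $\epsilon/(9m)$.

*Proof.* Let $\Sigma_j$ be the Schur complement

$$\Sigma_j=K_{jj}-K_{j,<}V_<\,(U_<K_{<,<}V_<)^{-1}\,U_<K_{<,j}.$$

Here $<$ denotes the indices below $j$, and $U_<,V_<$ are block diagonal. The pivot condition says that each $U_j\Sigma_jV_j$ is invertible. The matrix $\Sigma_j-x_{e_j}$ depends on the path arcs only through $U_ix_{e_i}V_i$ for $i<j$.

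Normalize $U_j$ so that $U_j\Sigma_jV_j=I$. For each arc $e_j$ separately, choose coordinates at its tail and its head in which

$$U_j=(I\;\;0),\qquad V_j=(I\;\;0)^{\mathsf T},\qquad \Sigma_j=\operatorname{diag}(I,\Sigma_j'').$$

We call the first $r_j$ coordinates *pivot* coordinates and the other $\delta_j$ *spare* coordinates. Let $(B_j'\;\;B_j'')$ be the transfer from the head of $e_j$ to the background outputs, split accordingly.

*Step 1: coupling three uses.* Run $x$ three times, with messages $a^1,a^2,a^3$. The first use is unchanged. Let $\phi_j$ be the spare part of the content of the tail of $e_j$ in this use. We view it as a $\delta_j\times2ST$ matrix acting on $(a^1,a^2)$.

In the second use, $e_j$ adds $E_j\phi_j$ to the pivot part of its head, where $E_j$ is $r_j\times\delta_j$. The background outputs are unchanged if

$$\sum_jB_j'E_j\phi_j=0.\tag{3}$$

Only $a^1$ occurs here, so (3) consists of $SDT^2$ linear equations. Its solutions $E=(E_j)$ form a space $\mathcal E$ with

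$$\dim\mathcal E\ge\sum_jr_j\delta_j-SDT^2.$$

Let $\psi_j(E)$ be the pivot part of the content of the tail of $e_j$ in the second use, an $r_j\times 2ST$ matrix. By acyclicity it depends only on $E_1,\dots,E_{j-1}$.

In the third use, $e_j$ adds $F_j\psi_j+(\Delta_j+F_jE_j)\phi_j$ to the spare part of its head. Here $F_j$ is $\delta_j\times r_j$ and $\Delta_j$ is $\delta_j\times\delta_j$. The background outputs are unchanged if

$$\sum_jB_j''\big(\Delta_j\phi_j+F_j(\psi_j+E_j\phi_j)\big)=0.\tag{4}$$

Every solution of (3) and (4) defines an extension.

Fix $j$, and use three copies of $U_i,V_i$ for each $i<j$. No added term maps pivot coordinates to pivot coordinates. The new Schur complement at $j$ is therefore three copies of $\Sigma_j$ plus the terms added on $e_j$. Eliminate its three identity blocks. The block from the first use to the third becomes $(\Delta_j+F_jE_j)-F_jE_j=\Delta_j$. So this Schur complement has rank at least $3r_j+\operatorname{rank}\Delta_j$. We take a pivot of that size at $j$ and empty pivots after $j$.

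Let $g$ be the largest rank of any $\Delta_j$ in any solution of (3) and (4). It remains to show that $g\ge\epsilon T/(3m)$.

*Step 2: duality.* Fix $E\in\mathcal E$. Then (4) is linear in $(\Delta,F)$, so the attainable $\Delta_j$ form a linear space. Let $\Delta_j^*$ have maximum rank in it. Every attainable $\Delta_j$ maps $\ker\Delta_j^*$ into $\operatorname{im}\Delta_j^*$, since otherwise $\Delta_j^*+\mu\Delta_j$ would have larger rank for generic $\mu$. This observation goes back to Flanders [10].

Consequently, $\operatorname{tr}(\Theta_j\Delta_j)=0$ whenever $\Theta_j$ vanishes on $\operatorname{im}\Delta_j^*$ and has image in $\ker\Delta_j^*$. Such $\Theta_j$ form a space of dimension at least $\delta_j^2-2gT$, and a generic one has nullity at most $g$.

For any such choice of $(\Theta_j)$, the functional $\sum_j\operatorname{tr}(\Theta_j\Delta_j)$ vanishes on the solutions of (4). It is thus a linear combination of the equations in (4). Comparing the coefficients of $\Delta_j$ and $F_j$ gives a $2ST\times DT$ matrix $\Lambda$ with

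$$\Theta_j=\phi_j\Lambda B_j'',\qquad E_j\Theta_j=-\psi_j(E)\,\Lambda B_j''\qquad(1\le j\le m).\tag{5}$$

*Step 3: counting dimensions.* Let $\mathcal I$ be the set of pairs $(E,\Lambda)$, with $E\in\mathcal E$, that satisfy (5) with $\operatorname{null}\Theta_j\le g$ for all $j$. By Step 2, its fibre over each $E\in\mathcal E$ is nonempty and has dimension at least $\sum_j\delta_j^2-2mgT$. Since $r_j+\delta_j=T$,

$$\dim\mathcal I\ge T\sum_j\delta_j-SDT^2-2mgT.$$

Now fix $\Lambda$. This fixes every $\Theta_j$. Given $E_1,\dots,E_{j-1}$, equation (5) confines $E_j$ to an affine space of dimension at most $gT$. Hence

$$\dim\mathcal I\le2SDT^2+mgT.$$

The two bounds give $3mg\ge\sum_j\delta_j-3SDT\ge\epsilon T$. ∎

**Theorem IV.7.** Suppose that the background has a vector linear solution, and that a new unicast or multicast session has connectivity $k$. For every $\epsilon>0$, some vector linear code supports the background at its original rates and the new session at rate at least $k-3SD-S-D-\epsilon$.

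*Proof.* Fix a terminal. Consider all solutions obtained from the given one by repeated extension, and the profiles of all their pivot systems. The closure of this set of profiles is compact, so it has a lexicographically largest point $\pi$.

Suppose that $\sum_j(1-\pi_j)>3SD$. Apply Lemma IV.6 to a sequence of profiles converging to $\pi$. Along a subsequence, the index $j$ is constant and the improved profiles converge. The improvements are bounded away from zero, so the limit is lexicographically larger than $\pi$, a contradiction. Some repeated extension therefore has $\operatorname{rank}C\ge(k-3SD-\epsilon)T$, where $T$ is its length.

Further extensions preserve this inequality, so we can treat the terminals one after another. Lemma II.2(b) completes the proof. ∎

#### 3) Code Assignment Procedure

The last two theorems assert existence. For scalar backgrounds, a slightly smaller rate can be reached efficiently and over the original field.

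**Theorem IV.8.** Let a scalar linear solution over a finite field $\mathbb F$, a new unicast session of connectivity $k$, and an integer $n$ be given. One can construct a linear code of length $n$ over $\mathbb F$ that supports the background and gives the new session rate at least $k-SD-S-D-m/n$. Here $m$ is at most the number of edges of $G$. The construction is deterministic, and its number of field operations is polynomial in $n$ and the size of the instance.

*Proof.* Let $K$ be the $m\times m$ matrix of Lemma IV.5. We first find an index set $J$ such that $K_{JJ}$ is invertible and its Schur complement is strictly triangular after reordering. Start with $J=\emptyset$. While the digraph of nonzero entries of the Schur complement has a cycle (possibly a loop), add the indices of a shortest cycle to $J$. A shortest cycle has no chords, so its principal minor is nonzero and $K_{JJ}$ stays invertible.

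Run the solution $n$ times. For $j\notin J$, give $e_j$ the matrix $x_{e_j}I+E_j$, where $E_j$ is strictly lower triangular of order $n$. Eliminating the blocks in $J$ leaves a block triangular matrix with diagonal blocks $E_j$. Therefore $\operatorname{null}C\le\sum_{j\notin J}\operatorname{null}E_j$.

We choose the rows of the $E_j$ in order of time. Let $B_j$ be the transfer from the head of $e_j$ to the background outputs in the given solution. Let $\alpha_j^{(h)}\in\mathbb F^{Sn}$ be the background coding vector at its tail in use $h$. The outputs in use $r+1$ are unchanged if

$$\sum_{j\notin J}\sum_{h\le r}E_j(r+1,h)\,B_j\alpha_j^{(h)}=0.$$

Let $d_r$ be the dimension of the span of the matrices $B_j\alpha_j^{(h)}$ with $j\notin J$ and $h\le r$. The subdiagonal entries $(E_j(r+1,r))_{j\notin J}$ that extend to a solution of this equation form a subspace of codimension $d_r-d_{r-1}$. Setting its free coordinates to $1$ gives a choice with at most $d_r-d_{r-1}$ zeros.

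All the subdiagonals together thus contain at most $d_{n-1}\le SDn$ zeros. The nullity of $E_j$ is at most one more than the number of zeros on its subdiagonal. Hence $\operatorname{null}C\le SDn+m$, and Lemma II.2(b) applies. ∎

## V. Network coding for three unicast sessions

A connectivity level is *feasible* if every instance with that level supports unit rate for all sessions. For $[1~2~4]$, Corollary IV.4 falls short by one path. We close the gap by examining equality in (2).

By attaching new source and terminal nodes, we may assume that the first and last edges of each session's paths are used by no other path. We treat sessions 1 and 2 as the background. We restrict $\Gamma$ to a $\sigma_1$–$\tau_1$ path $P$, two internally disjoint $\sigma_2$–$\tau_2$ paths $Q_1,Q_2$, and four disjoint paths $R_1,\dots,R_4$ of session 3. The *core* is the set of vertices that lie on some $\sigma_1$–$\tau_1$ path.

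We use Lindström's lemma [11]: a minor of a transfer matrix is the signed sum of the weights of the vertex-disjoint path systems joining the corresponding vertex sets. Distinct systems give distinct monomials.

**Lemma V.1.** Consider disjoint paths that avoid the input and output vertices, at least one of which meets the core. Let $C$ be the transfer from their first to their last vertices. Let $\alpha$ be the transfer from $\sigma_1$ to their last vertices, and $\beta$ the transfer from their first vertices to $\tau_1$. For generic coefficients, $\beta C^{-1}\alpha\ne0$. In particular, any $z\in\ker\beta$ can be recovered from $\alpha a_1+Cz$.

*Proof.* Suppose that $\beta C^{-1}\alpha$ vanishes identically. Then

$$\det\begin{pmatrix}M_{11}&\beta\\ \alpha&C\end{pmatrix}=M_{11}\det C.$$

Take a core vertex $v$ on one of the paths, and compare degrees in the coefficients of the arcs entering $v$. If $v$ is the first vertex of its path, the left side has degree at most $0$ and the right side has degree $1$. Otherwise the left side has degree at most $1$ and the right side has degree $2$. Both cases are impossible.

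Finally, $\alpha a_1+Cz=0$ and $\beta z=0$ imply $a_1\beta C^{-1}\alpha=0$, so $a_1=0$ and $z=0$. ∎

**Theorem V.2.** Every instance with three unit-rate sessions and connectivity level at least $[1~2~4]$ has a scalar linear solution.

*Proof.* We begin with an observation. Suppose that the core meets $Q_1\cup Q_2$. Assign generic coefficients to the arcs between edges of $G$, and apply Lemma V.1 to the interiors of $Q_1,Q_2$. It shows that the coefficients at the inputs and outputs can be chosen to make $M=I$. We call the result a *generic solution*.

*Case 1: the core meets both $Q_1\cup Q_2$ and $\bigcup_lR_l$.* Take a generic solution. Lemma V.1, applied to the $R_l$, gives $(BC^{-1}A)_{11}\ne0$. Thus $\operatorname{null}N=\operatorname{null}(BC^{-1}A)\le1$. By Lemma II.2(a), session 3 gets rate $4-1-2=1$.

*Case 2: the core meets no $R_l$.* If $P$ is disjoint from some $Q_i$, route session 1 on $P$. Then apply Theorem IV.3 outside $P$, with session 2 on $Q_i$ as the background.

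Assume now that $P$ meets both $Q_1$ and $Q_2$. Generic solutions exist, so some component $Z$ of $\{M=I\}$ projects dominantly onto the coefficients of the arcs between edges of $G$. Run the proof of Theorem IV.3 with this $Z$. If some $R_l$ is idle throughout, we are done. Otherwise $\det C$ does not vanish identically on $Z'$, so $\rho\le2$. Also $b\le2$. We are done unless $\rho=b=2$, and then (2) gives $c=2$. We show that this cannot happen.

Put $\tilde M=M-BC^{-1}A$, computed in $\Gamma'$. Wherever $\det C\neq0$, we have $\operatorname{null}N=\operatorname{null}(\tilde M-I)$. Hence $\tilde M=I$ on the set $\{(y,w):w\in Y,\ \det C\ne0\}$, which has codimension two.

Multiplying the arcs into $\tau_1,\tau_2$ by nonzero $\lambda_1,\lambda_2$ moves this set to one on which $\tilde M=\operatorname{diag}(\lambda_1,\lambda_2)$. These translates are disjoint, so their union has full dimension. Therefore $\tilde M_{12}$ vanishes identically and $\tilde M_{22}$ does not. By Lindström's lemma, $\Gamma'$ has five disjoint paths from $\{\sigma_2,p_1,\dots,p_4\}$ to $\{\tau_2,q_1,\dots,q_4\}$, but no such system to $\{\tau_1,q_1,\dots,q_4\}$.

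Regard the paths $R_l$ in $\Gamma'$ as a flow with unit vertex capacities. There is then an augmenting path from $\sigma_2$ to $\tau_2$, and none from $\sigma_2$ to $\tau_1$.

Let $X$ be the set of vertices outside the core that reach $\tau_1$ in $\Gamma$. It is closed under predecessors, and it contains $\sigma_2$ but not $\tau_2$. The augmenting path therefore first leaves $X$ along a forward arc. This arc lies on no $R_l$ and not on $P$, so it lies on some $Q_i$. Its tail is not reachable from $\sigma_1$, so it precedes the intersection of $Q_i$ with $P$. Its head thus reaches $\tau_1$ and, being outside $X$, lies in the core. The core contains no vertex of any $R_l$, so the augmenting path can be continued inside the core to $\tau_1$. This is a contradiction.

*Case 3: the core meets neither $Q_1$ nor $Q_2$.* If session 3 has two disjoint paths that avoid $P$, route session 1 on $P$. Then apply Theorem IV.3 outside $P$, with session 2 on $Q_1$ as the background.

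Otherwise, by Menger's theorem, one edge $v^*$ of $G$ meets all paths of session 3 that avoid $P$. Keep only $P$, a path $Q\in\{Q_1,Q_2\}$ that avoids $v^*$, and three paths $R_1,R_2,R_3$ that avoid $v^*$. Each of these $R_l$ meets $P$. Call its part before the first meeting its *prefix*, and its part after the last meeting its *suffix*. The rest of $R_l$ lies in the core and so misses $Q$.

The path $Q$ cannot meet both a prefix and a suffix. If it met the suffix first, that vertex would lie in the core. If it met the prefix first, session 3 would have a path avoiding both $P$ and $v^*$. Reversing all arcs transposes the transfer matrices and preserves scalar linear solvability. We may therefore assume that $Q$ meets no suffix.

The graph now has two vertex-disjoint parts. The upstream part consists of $Q$ and the prefixes. The downstream part consists of $P$ and the remainders of the $R_l$. Three arcs join them, and their coefficients form a diagonal matrix $L$.

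Upstream, apply Theorem IV.3 with $S=D=1$ and the three prefixes as the new paths. Then $t_2$ receives $a_2$, and the prefixes deliver $\alpha a_2+\gamma$ for a fixed vector $\alpha$. The source $s_3$ may choose $\gamma$ freely in a plane $V$ with $V\cap\langle\alpha\rangle=0$.

Downstream, use generic coefficients and apply Lemma V.1. Any input in $\ker\beta$ is invisible at $t_1$ and is recovered by $t_3$. No entry of $\beta$ is zero, because all three remainders start on $P$.

Choose $L$ with $\beta L\alpha=0$ as follows. If $\alpha$ has exactly one nonzero entry, set the corresponding entry of $L$ to $0$ and the other two to $1$. Otherwise $L$ can be taken invertible. In both cases $\ker L\subseteq\langle\alpha\rangle$.

Pick a nonzero $\gamma_0\in V$ with $\beta L\gamma_0=0$, and let $s_3$ send $\gamma=\gamma_0a_3$. Then $t_1$ recovers $a_1$, and $t_3$ recovers $L\alpha a_2+L\gamma_0a_3$. Since $\gamma_0\notin\langle\alpha\rangle$, we have $L\gamma_0\notin\langle L\alpha\rangle$. Hence $t_3$ recovers $a_3$. ∎

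**Corollary V.3.** For $1\le k_1\le k_2\le k_3$, the level $[k_1~k_2~k_3]$ is feasible if and only if it is componentwise at least $[1~2~4]$ or at least $[1~3~3]$.

*Proof.* Sufficiency follows from Theorem V.2 and the feasibility of $[1~3~3]$ [4]. Every other level either has $k_2=1$ or is at most $[2~2~3]$. In the first case, two sessions can be forced through one edge. The second case is covered by the counter-example of [4]. ∎

## VI. Conclusions and Future Work

In a directed acyclic network with unit capacity edges, linearly coded cross traffic keeps a new session from its min-cut by at most an additive term that depends only on the rates of that traffic. For scalar backgrounds and a new unicast session, the worst-case term is exactly $SD$. For vector backgrounds with integer $S$ and $D$, it lies between $SD$ and $3SD+S+D$, and we do not know its exact value. Our coding theorems do not cover backgrounds that require nonlinear codes, which exist [12]. Whether a bound of the same kind holds for them remains open.
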